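# A Computational Barrier at η log(1/η) for Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with sub-Gaussian covariates of identity second moment and sub-Gaussian noise of scale $\sigma$, when an $\eta$ fraction of the samples is corrupted. Write $L=\log(1/\eta)$. For independent noise, Cherapanamjeri, Aras, Tripuraneni, Jordan, Flammarion and Bartlett attain error $O(\sigma\eta L)$ in nearly linear time and prove a lower bound of $\Omega(\sigma\eta\sqrt L)$. We determine when this gap can be closed. Under the Gauss–Markov conditions (noise of conditional mean zero and constant conditional variance):

1. The minimax error is $\Theta(\sigma\eta\sqrt L)$, but statistical query algorithms and low-degree tests need $d^{\Omega(L/\log L)}$ resources to get below $\sigma\eta L/128$.
2. This exponent is tight: an algorithm using $d^{O(L/\log L)}$ samples and time attains the minimax error.

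Thus the nearly linear time rate is optimal up to a superpolynomial threshold, at which the whole gap disappears. With fully independent noise, the gap closes in nearly linear time.

## 1 Introduction

Least squares needs only that the noise be uncorrelated with the covariates. Regression models usually assume more: that the noise has mean zero given the covariates, or that it is independent of them. The stronger assumptions supply extra estimating equations. We ask whether an efficient algorithm can use these equations against an adversary.

Our starting point is Theorem 5 of [CAT+20]. It treats the model $Y=\langle X,w^*\rangle+\epsilon$ with $X$ sub-Gaussian, $\mathbb E[XX^\top]=I$, and $\epsilon$ sub-Gaussian and independent of $X$. Its error, $O(\sigma\eta L)$, comes from robustly averaging the products $\epsilon X$, each factor of which contributes $\sqrt L$. The accompanying lower bound accounts for only one factor. We show that the status of the other depends on the noise.

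| Noise | Minimax error | Efficient error |
|---|---|---|
| Uncorrelated | $\sigma\eta L$ | $\sigma\eta L$ |
| **Conditionally centered** | $\sigma\eta\sqrt L$ | $\sigma\eta L$ |
| Independent | $\sigma\eta\sqrt L$ | $\sigma\eta\sqrt L$ |

All entries are tight up to constants, and the last column is attained in nearly linear time. The middle row is our main result. If $\mathbb E[\epsilon\mid X]=0$, then every function $h(X)$ is an instrument, meaning that $\mathbb E[\epsilon h(X)]=0$. Bounded instruments remove a factor $\sqrt L$ from the error. We prove that exploiting them requires degree $\Theta(L/\log L)$. Below that degree, conditional centering is worth no more than zero correlation.

The computational lower bound is unconditional for statistical query (SQ) algorithms and low-degree tests. We do not prove it for all polynomial-time algorithms. It cannot extend to independent noise, as the last row shows. We do not address the heavy-tailed theorem of [CAT+20].

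### 1.1 Related work

For Gaussian covariates and independent Gaussian noise, the minimax error is $\Theta(\sigma\eta)$ [Gao20], and error $O(\sigma\eta L)$ was obtained efficiently in [DKS19]. For centered sub-Gaussian covariates and independent noise, Pensia, Jog and Loh [PJL25] reach $O(\sigma\eta\sqrt L)$ by filtering the covariates and then using a bounded score. Our nearly linear time estimators follow their idea. We include them to complete the table and to cover uncentered covariates, which [CAT+20] allow and use in their lower bound.

The closest lower bound is the $\eta\sqrt L$ SQ barrier for Gaussian mean estimation [DKS17]. Its constant deteriorates polynomially with the exponent of $d$, whereas ours is absolute up to the optimal exponent. We borrow three devices:

- moment matching with Legendre polynomials [DKS17];
- matching moments conditionally on the response [DKS19];
- hiding distant outliers by perturbing the clean distribution [DKK+22, Section 6.3].

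The new step is to combine them while keeping the covariance, the conditional mean and the conditional variance exact. Our superpolynomial-time algorithm relies on the certifiability of sub-Gaussian moments [DHPT25]. Its $\ell_1$ objective is related to the polynomial method of [KKMS08].

**Recent Work.** Adil, Błasiok, Chen and Sridharan [ABCS26] strengthen the regression lower bound of [DKS19]. Both bounds exploit an unknown covariance and stop at about $d^2$ samples. Diakonikolas, Gao, Kane, Pensia and Xie [DGK+26] prove computational barriers when only the responses are corrupted. We know of no earlier lower bound exceeding $\sigma\eta\sqrt L$ for conditionally centered sub-Gaussian noise and identity covariance.

### 1.2 Notation

We write $[t]_\tau=\max(-\tau,\min(t,\tau))$, and $\mathcal P_j$ for the polynomials on $\mathbb R^d$ of degree at most $j$. As in [CAT+20], $\Delta_\theta$ is the set of probability vectors $s\in\mathbb R^n$ with $s_i\le 1/((1-\theta)n)$, and $\mathbb E_s$ is the average with weights $s$.

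For a signed measure $\mu$, $\|\mu\|$ is its total variation norm, so $d_{TV}(P,Q)=\|P-Q\|/2$. The measure with density $f$ relative to $\mu$ is $f\mu$.

Implicit constants depend only on the constant $K$ below, and $\eta$ is always smaller than a suitable such constant. Proofs take $\sigma=1$. We have not optimized numerical constants.

## 2 Main Results

**Definition 1.** A set of $n$ samples is *$\eta$-corrupted* if an adversary inspects $n$ i.i.d. samples $(X_i',Y_i')$ from a distribution $\mathcal D$ and replaces at most $\eta n$ of them.

If $d_{TV}(\mathcal D,Q)\le\eta/2$, such an adversary can produce i.i.d. samples from $Q$, except with probability $e^{-\eta n/6}$. We state our lower bounds in terms of such $Q$.

**Assumption 2.** Fix a constant $K\ge5$. Under $\mathcal D$ we have $Y=\langle X,w^*\rangle+\epsilon$, $\mathbb E[XX^\top]=I$, and $\mathbb E\exp(\langle X,v\rangle^2/K^2)\le2$ for all unit $v$. The noise satisfies one of the following increasingly strong conditions.

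- **(U)** $\mathbb E[\epsilon X]=0$ and $\mathbb E\exp(\epsilon^2/K^2\sigma^2)\le 2$.
- **(C)** $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\exp(\epsilon^2/K^2\sigma^2)\mid X]\le2$.
- **(I)** Condition (C) holds and $\epsilon$ is independent of $X$.

The sub-Gaussian model of [CAT+20] satisfies (I).

An SQ algorithm with tolerance $t$ adaptively chooses functions $\phi:\mathbb R^{d+1}\to[-1,1]$ and receives each $\mathbb E_Q\phi$ up to an adversarial error of at most $t$ [FGR+17]. Simulating such a query takes about $t^{-2}$ samples in general. Let $N=\mathcal N(0,I_d)\otimes\mathcal N(0,\sigma^2)$, an uncorrupted instance with $w^*=0$.

**Theorem 3 (Computational lower bound).** *Let $d\ge L^{250}$ and*
$$m=\Big\lfloor \frac{L}{32\log L}\Big\rfloor,\qquad \delta=\frac{\eta L}{64}.$$
*For each unit vector $v$ there are distributions $\mathcal D_v,Q_v$ with $d_{TV}(\mathcal D_v,Q_v)\le\eta/2$, where $\mathcal D_v$ satisfies (C) with $w^*=\sigma\delta v$, $\mathbb EX=0$ and $\mathbb E[\epsilon^2\mid X]=\sigma^2$. They have the following properties.*

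*(a) For every SQ algorithm making at most $e^{\sqrt d/5}$ queries of tolerance $d^{-m/16}$, there are a vector $v$ and a valid oracle for $Q_v$ under which $\|\hat w-w^*\|\ge\sigma\delta/2$ with probability at least $0.8$.*

*(b) Let $n\le d^{m/8}$ and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Every $f\in L^2(N^{\otimes n})$ that is a polynomial of degree at most $d^{1/4}$ in the covariates, with arbitrary dependence on the responses, satisfies*
$$\big|\mathbb E_v\mathbb E_{Q_v^{\otimes n}}f-\mathbb E_{N^{\otimes n}}f\big|\le d^{-m/16}\sqrt{\operatorname{Var}_{N^{\otimes n}}f}.$$

*The same statements hold with $X\sim\mathcal N(0,I)$ exactly under $\mathcal D_v$, for any integer $1\le m\le L^{1/3}/4$ and $\delta=\eta L/(1024m^3)$.*

An estimator with error below $\sigma\delta/2$ solves the testing problem in (b) by thresholding $\|\hat w\|$. The last sentence of the theorem shows that knowing the covariate distribution does not permit error $o(\sigma\eta L)$ with polynomial SQ resources.

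Our algorithms are given $\eta$, $\sigma$, $K$ and a bound $\rho_0\ge\|w^*\|$. Running times omit a factor $\log(2+\rho_0/\sigma)$, and each algorithm succeeds with probability at least $0.8$.

**Theorem 4 (Matching upper bound).** *Under (C), there is an algorithm that uses $d^{O(L/\log L)}\eta^{-O(1)}$ $\eta$-corrupted samples and time, and has error $O(\sigma\eta\sqrt L)$. Without a bound on the running time, $O(d/\eta^2)$ samples suffice for this error.*

For $d\ge L$, the factor $\eta^{-O(1)}$ is absorbed in $d^{O(L/\log L)}$. So the exponent $\Theta(L/\log L)$ governs both a large constant-factor improvement on $\sigma\eta L$ and the full improvement by $\sqrt L$. For $\eta=1/\mathrm{poly}(d)$, the threshold is $d^{\Theta(\log d/\log\log d)}$.

**Theorem 5 (Nearly linear time).** *From $n=O(d/\eta^2)$ $\eta$-corrupted samples, one can compute in time $\tilde O(nd/\eta^6)$ an estimate with error (a) $O(\sigma\eta L)$ under (U), and (b) $O(\sigma\eta\sqrt L)$ under (I).*

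Part (b) matches the lower bound in Appendix D of [CAT+20], so it closes their gap under their own assumptions. The remaining entries of the table follow from the next statement.

**Proposition 6.** *There are distributions within total variation distance $\eta/2$ of $N$ that satisfy (U) with $\|w^*\|=\sigma\eta L/64$, and that satisfy (C) with $\|w^*\|=\sigma\eta\sqrt L/8$.*

## 3 Lower Bound

We construct the joint law of $z=\langle X,v\rangle$ and $Y$. The component of $X$ orthogonal to $v$ is an independent standard Gaussian throughout. The construction has three steps.

1. The clean distribution obtains its slope $\delta$ by tilting responses of size about $\sqrt L$. The adversary cancels the correlation of $z$ and $Y$ by moving points at which both are about $\sqrt L$. This costs mass $O(\delta/L)$.
2. Correlations between $Y$ and $z^3,\dots,z^m$ remain. A negligible mass of outliers with $|z|$ as large as $\mathrm{poly}(L)$ cancels them.
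3. These outliers inflate the higher moments of $z$. We compensate by perturbing the clean distribution, whose higher moments the learner does not know.

### 3.1 Building blocks

Let $T=\sqrt L/4$ and $R=L^{15}$. Let $\gamma=\mathcal N(0,1)$, and let $U_r$ be the uniform distribution on $[-r,r]$. Define signed measures on $\mathbb R$ by
$$\psi=\frac{3x}{T^2}\,U_T,\qquad \chi=\frac{15}{4}(3x^2-1)\,U_1,\qquad \zeta=x\,\mathbf 1\{|x|\le L\}\,\gamma,$$
$$\pi=T^{-2}U_T+(1-T^{-2})U_a,\qquad\text{where } a^2=\frac{2}{1-T^{-2}}.$$
The moments of orders $0,1,2$ of $\psi$, $\chi$ and $\pi$ are $(0,1,0)$, $(0,0,1)$ and $(1,0,1)$, respectively. Since $e^{T^2/2}=\eta^{-1/32}$, comparing densities gives
$$\begin{gathered}\|\psi\|=\frac{3}{2T},\quad\|\chi\|\le8,\quad\|\zeta\|\le1,\quad|\psi|\le3T\pi,\quad|\zeta|\le L\gamma,\\ U_1\le3\gamma,\qquad U_T,\ \pi,\ |\psi|,\ |\chi|\le\eta^{-1/32}\gamma.\end{gathered}\tag{1}$$

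**Lemma 7.** *For $r>0$, $m\ge1$ and reals $a_0,\dots,a_m$, there is a function $f$ with $\int x^jf\,dU_r=a_j$ for all $j\le m$ and*
$$\sup_{[-r,r]}|f|\le e(m+1)^2\sum_{j=0}^m|a_j|(m/r)^j.$$

*Proof.* Let $\ell$ be the linear functional on polynomials with $\ell(x^j)=a_j$, and let $P_k$ be the Legendre polynomials. By orthogonality,
$$f(x)=\sum_{k\le m}(2k+1)\,\ell\big(P_k(\cdot/r)\big)\,P_k(x/r)$$
has the required moments. Laplace's integral formula gives $|P_k(\omega)|\le(|\omega|+\sqrt{1+|\omega|^2})^k\le e^{k|\omega|}$ for complex $\omega$. Cauchy's estimate on the circle $|\omega|=1/m$ therefore bounds the coefficient of $x^j$ in $P_k$ by $em^j$. Finally, $|P_k|\le1$ on $[-1,1]$ and $\sum_{k\le m}(2k+1)=(m+1)^2$. ∎

### 3.2 The clean distribution

In product measures, the first factor refers to $z$ and the second to $Y$.

**Lemma 8.** *Let $0\le\delta\le\eta L$. Let $\xi$ be a signed measure with $|\xi|\le\eta^{1/2}U_1$ whose moments of orders $0,1,2$ vanish. Put*
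$$D^\circ=\gamma\otimes\gamma+\delta\,\zeta\otimes\psi-\xi\otimes\pi.$$
*There is a law $D$ of $(z,Y)$ with $z$-marginal $\gamma-\xi$ and $\|D-D^\circ\|\le\eta^{4/3}$. For every unit $v$, its extension to $(X,Y)$ satisfies (C) with $w^*=\delta v$, $\mathbb EX=0$ and $\mathbb E[\epsilon^2\mid X]=1$.*

*Proof.* Let $A=\gamma-\xi$. This is a probability measure with mean $0$ and variance $1$. On the strip $|z|\le L$, set
$$D=\gamma\otimes\gamma-\xi\otimes\pi+\delta\,(zA)\otimes\psi+\delta^2(z^2A)\otimes\chi.$$
Outside the strip, let $z$ follow $\gamma$ and let $Y\mid z\sim\mathcal N(\delta z,1)$. By (1), the density of $D$ relative to $\gamma\otimes\gamma$ lies in $[1-\eta^{1/3},1+\eta^{1/3}]$ on the strip. In particular, $D$ is nonnegative.

Integrating $1$, $Y$ and $Y^2$ over the second coordinate gives the measures $A$, $\delta zA$ and $(1+\delta^2z^2)A$. So $D$ has $z$-marginal $A$, and $\epsilon=Y-\delta z$ has conditional mean $0$ and conditional variance $1$.

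The density of $X$ is at most twice that of $\mathcal N(0,I)$, which gives the tail condition on $X$ with $K=5$. On the strip, $|\delta z|\le1$ and the conditional law of $Y$ is at most $2\gamma$. Hence
$$\mathbb E[e^{\epsilon^2/25}\mid z]\le1+2\int\big(e^{(2y^2+2)/25}-1\big)\,d\gamma(y)\le2.$$
Outside the strip, $\epsilon$ is standard Gaussian.

On the strip, $D-D^\circ=-\delta(z\xi)\otimes\psi+\delta^2(z^2A)\otimes\chi$. Therefore
$$\|D-D^\circ\|\le\delta\eta^{1/2}+8\delta^2+4e^{-L^2/2}\le\eta^{4/3}.\qquad∎$$

### 3.3 The corrupted distribution

**Lemma 9.** *For either choice of $(m,\delta)$ in Theorem 3, there are a law $D$ as in Lemma 8 and a probability measure*
$$Q=\gamma\otimes\gamma+\mu_1\otimes\psi+\mu_2\otimes\pi$$
*with the following properties.*

1. *The measures $\mu_1,\mu_2$ are supported on $[-R,R]$, their moments of orders $0,\dots,m$ vanish, and $\|\mu_1\|+\|\mu_2\|\le2\eta^{1/2}$.*
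2. *The density $q=dQ/d(\gamma\otimes\gamma)$ satisfies $|q-1|\le e^{R^2/2}$.*
3. *$d_{TV}(Q,D)\le\eta/2$.*

*For the second choice of $(m,\delta)$, we have $\xi=0$.*

*Proof.* Consider the first choice, so that $\delta=\eta T^2/4$ and $3\le m\le L-1$.

*Cancelling the correlations.* Let $b=\int z\,d\zeta\in[0,1]$. The moments of $\zeta-b\psi$ of orders $0,1,2$ vanish, and its $j$th moment has absolute value at most $2L^j$. Lemma 7 with $r=R$ gives a signed measure $\nu$ with the same moments through order $m$ and
$$|\nu|\le 2eL^2\sum_{j\ge3}(L^2/R)^j\;U_R\le11L^{-37}U_R.$$
Put $\mu_1=\delta(\zeta-b\psi-\nu)$.

*Restoring positivity.* Let $\lambda=\eta L^{-35}$ and $\Lambda=\lambda U_R$. Since $|\psi|\le3T\pi$ and $33T\delta\le\eta L^2$,
$$\delta\,|\nu|\otimes|\psi|\le\Lambda\otimes\pi.\tag{2}$$

*Hiding $\Lambda$.* The $j$th moment of $\Lambda$ is $0$ for odd $j$ and $\lambda R^j/(j+1)$ for even $j$. Apply Lemma 7 twice with $r=1$. Let $\xi_0$ reproduce the moments of $\Lambda$ of orders $0,1,2$ and have zero moments of orders $3,\dots,m$. Let $\xi$ do the reverse. Then
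$$|\xi_0|\le eL^4\lambda R^2\,U_1\le\frac{3\eta}{L}\,U_1,\qquad|\xi|\le eL^3\lambda(Rm)^m\,U_1\le\eta L^{16m}\,U_1\le\eta^{1/2}U_1.$$
The last inequality is what determines $m$. Put $\mu_2=\Lambda-\xi_0-\xi$.

Property 1 now holds by construction, and it implies that $Q$ has total mass one. By (2), $\Lambda\otimes\pi-\delta\,\nu\otimes\psi$ is nonnegative and at most $2\Lambda\otimes\pi$. By (1), the remaining terms of $Q-\gamma\otimes\gamma$ total at most $\eta^{1/3}\gamma\otimes\gamma$ in absolute value. So $Q\ge0$. Property 2 follows from $U_R\le e^{R^2/2}\gamma$.

Apply Lemma 8 with this $\xi$. We have
$$Q-D^\circ=-\delta b\,\psi\otimes\psi+(\Lambda\otimes\pi-\delta\,\nu\otimes\psi)-\xi_0\otimes\pi,$$
and hence
$$\|Q-D\|\le\frac{9\delta}{4T^2}+2\lambda+\frac{3\eta}L+\eta^{4/3}=\frac9{16}\eta+o(\eta)\le\eta.$$

For the second choice, $\delta=\eta T^2/(64m^3)$ and $m^{3/2}\le T/2$. The even moments of $\zeta$ vanish. For odd $j\le m$, its $j$th moment lies between $0$ and $j!!\le m^{(j-1)/2}$. Lemma 7 with $r=T$ gives a measure $\nu$ matching these moments, with
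$$|\nu|\le e(m+1)^2\,\frac{2m}{T}\,U_T\le\frac{22m^3}{T}\,U_T.$$
Take $\mu_1=\delta(\zeta-\nu)$ and $\mu_2=\xi=0$. Positivity and properties 1 and 2 follow from (1). Moreover, $\|Q-D\|\le\delta\|\nu\|\|\psi\|+\eta^{4/3}\le\frac{33}{64}\eta+\eta^{4/3}\le\eta$. ∎

Let $\mathcal D_v$ and $Q_v$ be the extensions of $D$ and $Q$ along $v$. Then $dQ_v/dN$ equals $q_v(x,y)=q(\langle x,v\rangle,y)$. Let $h_j$ be the orthonormal Hermite polynomials, and expand $q(z,y)=\sum_jh_j(z)\beta_j(y)$. Write $B_j=\int\beta_j^2\,d\gamma$.

**Lemma 10.** *We have $\beta_0=1$, $B_j=0$ for $1\le j\le m$, and $B_j\le(4R^2)^j$ for all $j$. For unit vectors $v,v'$,*
$$\mathbb E_N[(q_v-1)(q_{v'}-1)]=\sum_{j>m}B_j\langle v,v'\rangle^j.$$

*Proof.* For $j\ge1$,
$$\beta_j=\Big(\int h_j\,d\mu_1\Big)\frac{d\psi}{d\gamma}+\Big(\int h_j\,d\mu_2\Big)\frac{d\pi}{d\gamma},$$
and for $j=0$ the same expression equals $\beta_0-1$. It vanishes for $j\le m$. In general, property 1 and (1) bound it by $\sup_{[-R,R]}|h_j|$.

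Since $\sqrt{j!}\,h_j(z)=\mathbb E(z+iG)^j$ for $G\sim\gamma$, this supremum is at most $(R+\sqrt j)^j/\sqrt{j!}\le(2R)^j$. The final identity follows from $\mathbb E[h_j(\langle X,v\rangle)h_k(\langle X,v'\rangle)]=\mathbf 1\{j=k\}\langle v,v'\rangle^j$ for Gaussian $X$. ∎

## 4 Algorithms

Call $s$ *admissible* if $s\in\Delta_{2\eta}$ and $\mathbb E_s[X_iX_i^\top]\preceq(1+4\eta)I$. We use the solver from Appendix E of [CAT+20], which builds on [CDG19]. In time $\tilde O(nd/\eta^6)$ and with probability $0.9$, it returns $s\in\Delta_{2\eta}$ with
$$\lambda_{\max}(\mathbb E_s[X_iX_i^\top])\le(1+\eta)\min_{s'\in\Delta_\eta}\lambda_{\max}(\mathbb E_{s'}[X_iX_i^\top]).$$
Given $w$ and a bound $\rho\ge\|w-w^*\|$, define the clipped residuals
$$r_i=[\,Y_i-\langle X_i,w\rangle\,]_\tau,\qquad\tau=C_1(1+\rho)\sqrt L.$$
Here and below, $C_0,C_1,C_2$ are sufficiently large constants.

**Algorithm 1 (uncorrelated noise).**

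1. Run the solver to obtain $s$. Set $w=0$ and $\rho=\rho_0$.
2. Repeat $\lceil\log_2(2+\rho_0)\rceil+1$ times: set $w\leftarrow w+\mathbb E_s[r_iX_i]$ and $\rho\leftarrow C_2\eta L(1+\rho)$.
3. Return $w$.

The other two algorithms start from this $w$ and compute the residuals with $\rho=1$.

**Algorithm 2 (conditionally centered noise).** Let $k=\lceil2L/\log L\rceil$.

1. By semidefinite programming, find an admissible $s$ for which the following polynomial in $v$ is a sum of squares:
$$(C_0k)^{2k}\|v\|^{4k}-\mathbb E_s\langle X_i,v\rangle^{4k}.\tag{3}$$
2. Over $\hat u\in\mathbb R^d$ and $e\in\mathbb R^n$, minimize $\mathbb E_s|e_i|+\eta(\mathbb E_se_i^2)^{1/2}$ subject to
$$\mathbb E_s\big[(r_i-\langle X_i,\hat u\rangle-e_i)\,p(X_i)\big]=0\quad\text{for all }p\in\mathcal P_{2k}.$$
3. Return $w+\hat u$.

Step 2 is a second-order cone program. It seeks the smallest correction to the residuals that makes them orthogonal to all low-degree polynomials.

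**Algorithm 3 (independent noise).** Let $\varphi(y)=K\sin(y/K)$, and use the weights from Algorithm 1.

1. Compute $\hat\mu=\mathbb E_sX_i$, $\ \hat\alpha=\mathbb E_s\varphi'(r_i)$ and $\hat\beta=\mathbb E_s\varphi(r_i)-\hat\alpha\,\mathbb E_sr_i$.
2. Return $w+\big(\mathbb E_s[\varphi(r_i)X_i]-\hat\beta\hat\mu\big)/\hat\alpha$.

## 5 Analysis under Deterministic Assumptions

Let $\epsilon_i$ be the noise in the $i$th sample before corruption. Write $\mu=\mathbb EX$, $\alpha=\mathbb E\varphi'(\epsilon)$ and $\beta=\mathbb E\varphi(\epsilon)$. Note that $\|\mu\|\le1$ and $\alpha\ge1-\mathbb E\epsilon^2/(2K^2)\ge1/2$. We assume (R1) and (R2) throughout this section, and the other two conditions where stated.

- **(R1)** $\|\frac1n\sum_iX_i'X_i'^\top-I\|\le\eta$ and $\|\frac1n\sum_i\epsilon_iX_i'\|\le\eta$.
- **(R2)** For all $\theta\in[\eta,1/2]$ and $a\in[0,1/n]^n$ with $\sum_ia_i\le\theta$, both $\|\sum_ia_iX_i'X_i'^\top\|$ and $\sum_ia_i\epsilon_i^2$ are $O(\theta\log(1/\theta))$.
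- **(R3$_j$)** $|\frac1n\sum_i\epsilon_i[p(X_i')]_1|\le\eta$ for all $p\in\mathcal P_j$.
- **(R4)** The clean averages of $X$, $\epsilon$, $\varphi(\epsilon)$, $\varphi'(\epsilon)$, $\varphi(\epsilon)X$, $\varphi'(\epsilon)X$ and $\varphi'(\epsilon)XX^\top$ are within $\eta$ of $\mu$, $0$, $\beta$, $\alpha$, $\beta\mu$, $\alpha\mu$ and $\alpha I$, respectively.

By (R1), the uniform weights on the uncorrupted points have second moment at most $\frac{1+\eta}{1-\eta}I$. So the solver's output is admissible whenever it succeeds.

### 5.1 Comparison with the clean sample

**Lemma 11.** *Let $s$ be admissible, let $u=w^*-w$ satisfy $\|u\|\le\rho$, and put $r_i'=\epsilon_i+\langle X_i',u\rangle$. There are nonnegative weights $a,b$, each of total mass at most $4\eta$, such that for every function $F$,*
$$\mathbb E_sF(X_i,r_i)=\frac1n\sum_iF(X_i',r_i')-\sum_ia_iF(X_i',r_i')+\sum_ib_iF(X_i,r_i).\tag{4}$$
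*Both $\|\sum_ia_iX_i'X_i'^\top\|$ and $\|\sum_ib_iX_iX_i^\top\|$ are $O(\eta L)$. Both $\sum_ia_ir_i'^2$ and $\sum_ib_ir_i^2$ are $O(\eta L(1+\rho)^2)$.*

*Proof.* Fewer than $\eta n$ indices have $|r_i'|>\tau$. Otherwise, placing mass $\eta$ on them would contradict (R2) for large $C_1$.

Let $t_i=\min(s_i,1/n)$ if sample $i$ is uncorrupted and $|r_i'|\le\tau$, and let $t_i=0$ otherwise. Since $\min(s_i,1/n)\ge(1-2\eta)s_i$, and at most $2\eta n$ indices are excluded, $\sum_it_i\ge1-4\eta$. Set $a_i=1/n-t_i$ and $b_i=s_i-t_i$. Identity (4) holds because $(X_i,r_i)=(X_i',r_i')$ wherever $t_i>0$.

The bounds for $a$ follow from (R2). Taking $F(x,r)=xx^\top$ in (4), and using admissibility and (R1), gives the matrix bound for $b$. Finally, $\sum_ib_ir_i^2\le4\eta\tau^2$. ∎

By Cauchy–Schwarz, the last two sums in (4) have size

- $O(\eta)$ if $F$ is bounded;
- $O(\eta\sqrt L)$ if $F$ is a bounded function times $x$ or times $r$, and $\rho\le1$;
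- $O(\eta L(1+\rho))$ if $F(x,r)=rx$.

**Lemma 12.** *If its weights are admissible, Algorithm 1 returns $w$ with $\|w-w^*\|=O(\eta L)$.*

*Proof.* By (R1), $\frac1n\sum_ir_i'X_i'=u+O(\eta(1+\rho))$. By (4), $\|\mathbb E_s[r_iX_i]-u\|\le C_2\eta L(1+\rho)$. So each iteration preserves $\|w-w^*\|\le\rho$. Since $C_2\eta L\le1/2$, the final value of $\rho$ is at most $3C_2\eta L$. ∎

### 5.2 Conditionally centered noise

From now on $u=w^*-w$ has norm $O(\eta L)$ and $\rho=1$. Write $\|g\|_s^2=\mathbb E_sg(X_i)^2$. For a class of functions $\mathcal G=-\mathcal G$, define
$$\Phi_{\mathcal G}(u')=\sup_{g\in\mathcal G}\mathbb E_s\big[(r_i-\langle X_i,u'\rangle)\,g(X_i)\big].$$

**Lemma 13.** *Assume (R3$_j$) and let $s$ be admissible. Suppose that, for some constant $c>0$:*

1. *every $g\in\mathcal G$ has $\|g-[p]_1\|_s\le\eta$ for some $p\in\mathcal P_j$;*
2. *for every unit $v$, some $g\in\mathcal G$ has $\mathbb E_s[\langle X_i,v\rangle g(X_i)]\ge c$.*

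*Then every minimizer $\hat u$ of $\Phi_{\mathcal G}$ satisfies $\|\hat u-u\|=O(\eta\sqrt L)$.*

*Proof.* Apply (4) with $F(x,r)=(r-\langle x,u\rangle)[p(x)]_1$. The clean average is at most $\eta$ by (R3$_j$), and the other two sums are $O(\eta\sqrt L)$. Replacing $[p]_1$ by $g$ changes the result by at most $\eta(\tau+2)$. Hence $\Phi_{\mathcal G}(u)=O(\eta\sqrt L)$.

By condition 2 and the symmetry of $\mathcal G$,
$$c\|\hat u-u\|\le\Phi_{\mathcal G}(\hat u)+\Phi_{\mathcal G}(u)\le2\Phi_{\mathcal G}(u).\qquad∎$$

**Lemma 14.** *Let $s$ be admissible. The conditions of Lemma 13 hold:*

*(a) with $j=1$, for $\mathcal G=\{[p]_1:p\in\mathcal P_1\}$;*

*(b) with $j=2k$, for $\mathcal G=\{p\in\mathcal P_{2k}:\|p-[p]_1\|_s\le\eta\}$, provided (3) is nonnegative.*

*Proof.* Condition 1 is immediate in both cases. Fix a unit vector $v$, and put $z_i=\langle X_i,v\rangle$.

By (R1), at most a $2/B^2$ fraction of the clean points have $|\langle X_i',v\rangle|>B$. For a large constant $B\ge1$, (R2) shows that they contribute at most $1/8$ to the clean second moment. Applying (4) gives
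$$\mathbb E_s[z_i^2\mathbf 1\{|z_i|>B\}]\le\tfrac14,\qquad\mathbb E_s[z_i^2\mathbf 1\{|z_i|\le B\}]\ge0.7.$$
For (a), take $g(x)=[\langle x,v\rangle/B]_1$, which gives $c=0.7/B$.

For (b), note that $z\sin(z/B)\ge0.8z^2/B$ when $|z|\le B$, and $z\sin(z/B)\ge-z^2/B$ otherwise. Hence $\mathbb E_s[z_i\sin(z_i/B)]\ge0.3/B$. Let $p$ be the Taylor polynomial of degree $2k-1$ of $\sin(\langle x,v\rangle/B)$. By Taylor's theorem and (3),
$$\big\|p-\sin(\langle\cdot,v\rangle/B)\big\|_s\le\frac{(\mathbb E_sz_i^{4k})^{1/2}}{(2k)!}\le\Big(\frac{e^2C_0}{4k}\Big)^k\le\eta.$$
The last step uses $k\ge2L/\log L$. Since the sine takes values in $[-1,1]$, we have $p\in\mathcal G$. Moreover, $\mathbb E_s[z_ip(X_i)]\ge0.3/B-2\eta\ge1/(4B)$. ∎

Step 2 of Algorithm 2 minimizes $\Phi_{\mathcal G}$ for the class in (b). To see this, work in $L^2(s)$, where $\mathcal G$ is the intersection of the subspace $\mathcal P_{2k}$ with the convex body
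$$\{g:\|g\|_\infty\le1\}+\{g:\|g\|_s\le\eta\}.$$
This body has support function $\mathbb E_s|e_i|+\eta\|e\|_s$. By Hahn–Banach, $\Phi_{\mathcal G}(u')$ is the minimum of that function over all $e$ that differ from $(r_i-\langle X_i,u'\rangle)_i$ by a vector orthogonal to $\mathcal P_{2k}$.

### 5.3 Independent noise

**Lemma 15.** *Under (R4), and with admissible weights, Algorithm 3 has error $O(\eta\sqrt L)$.*

*Proof.* Put $z_i=\langle X_i',u\rangle$, and write $\varphi(r_i')=\varphi(\epsilon_i)+\varphi'(\epsilon_i)z_i+e_i$. Then $|e_i|\le\min(2|z_i|,z_i^2)$.

By (R2), fewer than $\eta n$ indices have $|z_i|>C_1\sqrt L\|u\|$. Use the first bound on $e_i$ for these indices and the second for the rest. This gives
$$\frac1n\sum_ie_i^2=O(\eta L\|u\|^2+L\|u\|^4)\le\eta^2.$$
Now (R1), (R4) and (4) yield
$$\mathbb E_s[\varphi(r_i)X_i]=\beta\mu+\alpha u+O(\eta\sqrt L),\qquad\mathbb E_s\varphi(r_i)=\beta+\alpha\langle\mu,u\rangle+O(\eta),$$
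$$\mathbb E_sr_i=\langle\mu,u\rangle+O(\eta\sqrt L),\qquad\hat\mu=\mu+O(\eta\sqrt L),\qquad\hat\alpha=\alpha+O(\eta L).$$
Since $\|u\|=O(\eta L)$, it follows that $\hat\beta=\beta+O(\eta\sqrt L)$. The correction added to $w$ is therefore $(\alpha u+O(\eta\sqrt L))/\hat\alpha=u+O(\eta\sqrt L)$. ∎

## 6 Concentration

**Lemma 16.** *For a sufficiently large constant $C$, each of the following holds with probability at least $0.99$:*

- *(R1) and (R2), under (U), when $n\ge Cd/\eta^2$;*
- *(R3$_j$), under (C), when $n\ge C(d+1)^j/\eta^2$;*
- *(R4), under (I), when $n\ge Cd/\eta^2$.*

*Proof.* The scalar and vector averages in (R1) and (R4) have i.i.d. summands with second moment $O(d)$, so Chebyshev's inequality applies.

For the matrix averages, take $M$ i.i.d. pairs $(\omega_i,X_i')$ with $|\omega_i|\le1$. Bernstein's inequality and a net argument, as in [Ver12, Theorem 5.39], show that with probability at least $1-2e^{-t}$,
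$$\Big\|\frac1M\sum_i\omega_iX_i'X_i'^\top-\mathbb E[\omega XX^\top]\Big\|=O\Big(\sqrt{\frac{d+t}M}+\frac{d+t}M\Big).$$
This proves the rest of (R1) and (R4).

For (R2), apply the same bound with $\omega_i=1$ and $t=2M\log(en/M)$ to every subset of size $M\ge\eta n$, and take a union bound. Each such subset $S$ then has $\|\sum_{i\in S}X_i'X_i'^\top\|=O(M\log(en/M))$. Every weight vector in (R2) is dominated by a convex combination of vectors $\mathbf 1_S/n$ with $|S|=\lceil\theta n\rceil$. The noise is handled in the same way, in dimension one.

For (R3$_j$), condition on the clean covariates. The $\epsilon_i$ are then independent, centered and sub-Gaussian. The class $\{[p]_1:p\in\mathcal P_j\}$ is a monotone transformation of a vector space of dimension $V\le(d+1)^j$, and it is bounded by one. Its empirical $L^2$ covering numbers at scale $t\le1$ are therefore at most $(2/t)^{O(V)}$ [vdVW96, Section 2.6]. Dudley's inequality bounds the expected supremum by $O(\sqrt{V/n})$, and Markov's inequality finishes the proof. ∎

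We use the following theorem of Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25]. *If $Z$ is centered and its one-dimensional marginals have sub-Gaussian norm at most $K'$, then for every even $\ell$ the polynomial $(CK'\sqrt\ell)^\ell\|v\|^\ell-\mathbb E\langle Z,v\rangle^\ell$ is a sum of squares, where $C$ is absolute.*

**Lemma 17.** *If $n\ge(Ckd)^{4k}$, then with probability at least $0.99$ the uniform weights on the uncorrupted points make (3) a sum of squares.*

*Proof.* Write $f\preceq g$ when $g-f$ is a sum of squares. We have $(x+y)^{4k}\preceq2^{4k}(x^{4k}+y^{4k})$ and $\langle\mu,v\rangle^{4k}\preceq\|v\|^{4k}$. The cited theorem, applied to $X-\mu$, thus gives $\mathbb E\langle X,v\rangle^{4k}\preceq O(k)^{2k}\|v\|^{4k}$.

Let $M=\mathbb E[X^{\otimes2k}(X^{\otimes2k})^\top]$, and let $\hat M$ be its clean empirical version. Then
$$\mathbb E\|\hat M-M\|_F^2\le\mathbb E\|X\|^{8k}/n\le O(kd)^{4k}/n.$$
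So $\|\hat M-M\|\le1$ with probability $0.99$. On that event,
$$\frac1n\sum_i\langle X_i',v\rangle^{4k}\preceq\mathbb E\langle X,v\rangle^{4k}+\|v\|^{4k}.$$
Restricting to the uncorrupted points drops squares and rescales by at most $1/(1-\eta)$. ∎

## References

- [ABCS26] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.
- [CAT+20] Y. Cherapanamjeri, E. Aras, N. Tripuraneni, M. I. Jordan, N. Flammarion, P. L. Bartlett. Optimal robust linear regression in nearly linear time. arXiv:2007.08137, 2020.
- [CDG19] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
- [DGK+26] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
- [DHPT25] I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.
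- [DKK+22] I. Diakonikolas, D. M. Kane, S. Karmalkar, A. Pensia, T. Pittas. Robust sparse mean estimation via sum of squares. COLT, 2022.
- [DKS17] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.
- [FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
- [Gao20] C. Gao. Robust regression via multivariate regression depth. Bernoulli, 2020.
- [KKMS08] A. T. Kalai, A. R. Klivans, Y. Mansour, R. A. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- [MW21] C. Mao, A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
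- [PJL25] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. J. Amer. Statist. Assoc., 2025.
- [vdVW96] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## Appendix A: Proof of Main Theorems

### A.1 Proof of Theorem 3

Lemmas 8 and 9 give $\mathcal D_v$ and $Q_v$ with the stated model properties. The condition $d\ge L^{250}$ implies $8R^2\le d^{1/8}$. The remaining arguments follow [FGR+17, DKS17] for (a) and [MW21] for (b).

**(a)** By Hoeffding's inequality and a union bound, there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For distinct $v,v'\in\mathcal V$, Lemma 10 gives
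$$\big|\mathbb E_N[(q_v-1)(q_{v'}-1)]\big|\le\sum_{j>m}(d^{-1/8}/2)^j\le\kappa:=d^{-(m+1)/8}.$$
Also $\mathbb E_N(q_v-1)^2\le e^{R^2}$, by Lemma 9.

Let $t=d^{-m/16}$, so that $t^2\ge2\kappa$. Fix a query $\phi$, and let $S$ be the set of $v\in\mathcal V$ with $\mathbb E_{Q_v}\phi-\mathbb E_N\phi>t$. By Cauchy–Schwarz,
$$|S|^2t^2\le\mathbb E_N\Big(\sum_{v\in S}(q_v-1)\Big)^2\le|S|e^{R^2}+|S|^2\kappa.$$
Hence $|S|\le e^{R^2}/\kappa$. Applying this to $-\phi$ as well, the answer $\mathbb E_N\phi$ is valid for all but $2e^{R^2}/\kappa$ vectors in $\mathcal V$.

Let the oracle give this answer whenever it is valid, and fix the algorithm's randomness. Since $\log(2e^{R^2}/\kappa)=o(\sqrt d)$, all of its at most $e^{\sqrt d/5}$ answers agree with those under $N$ for at least $90\%$ of $v\in\mathcal V$. For these $v$, the output is the same. It lies at distance less than $\delta/2$ from $\delta v$ for at most one of them. Averaging over the algorithm's randomness and over $v$ proves (a).

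**(b)** Let $v,v'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and put $\varrho=\langle v,v'\rangle$. Then $|\mathbb E\varrho^\ell|\le(\ell/d)^{\ell/2}$.

Project the likelihood ratio $\mathbb E_v\prod_iq_v(X_i,Y_i)$ onto the functions of degree at most $d^{1/4}$ in the covariates. By Hermite orthogonality, the squared norm of the projection is
$$\sum_{j_1+\dots+j_n\le d^{1/4}}\mathbb E[\varrho^{j_1+\dots+j_n}]\prod_iB_{j_i}.$$
The constant function contributes $1$. In every other nonzero term, each positive $j_i$ exceeds $m$. There are at most $2^\ell n^{\ell/(m+1)}$ such terms of total degree $\ell$. By Lemma 10, their sum over all $\ell$ is at most
$$\sum_{\ell>m}\big(8R^2\,n^{1/(m+1)}\,d^{-3/8}\big)^\ell\le\sum_{\ell>m}d^{-\ell/8}\le d^{-m/8}.$$
Cauchy–Schwarz now gives (b). ∎

### A.2 Proof of Theorems 4 and 5

Theorem 5 follows from Lemmas 12, 15 and 16 and the guarantee of the solver. Apart from the solver, each step takes time $O(nd)$.

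For Theorem 4, take $n$ large enough for Lemma 16 with $j=2k$ and for Lemma 17. Since $k^k=\eta^{-O(1)}$, a sample size of $d^{O(k)}\eta^{-O(1)}$ suffices. Step 1 of Algorithm 2 is feasible by Lemma 17 and (R1). Lemmas 12, 13 and 14(b) then give error $O(\eta\sqrt L)$. Both convex programs have size $d^{O(k)}\eta^{-O(1)}$, and solving them to accuracy $\eta$ affects only the constants.

For the sample bound $O(d/\eta^2)$, use the weights from Algorithm 1 and minimize $\Phi_{\mathcal G}$ for the class in Lemma 14(a). This requires only (R1), (R2) and (R3$_1$).

In every case, the failure probabilities sum to less than $0.2$. ∎

### A.3 Proof of Proposition 6

For (U), let $(z,Y)$ have law $\gamma\otimes\gamma+\delta\,\psi\otimes\psi$ with $\delta=\eta L/64$. By (1), its density relative to $\gamma\otimes\gamma$ lies in $[1/2,2]$. The covariates are standard Gaussian and $\mathbb E[zY]=\delta$, so (U) holds with $w^*=\delta v$. The total variation distance to $N$ is $\delta\|\psi\|^2/2=9\eta/32$.

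For (C), apply Lemma 8 with $\xi=0$ and $\delta=\eta T/2=\eta\sqrt L/8$. Then
$$\|D-\gamma\otimes\gamma\|\le\delta\|\zeta\|\|\psi\|+\eta^{4/3}\le\tfrac34\eta+\eta^{4/3}\le\eta.\qquad∎$$
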